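# Evaluation may be easier than generation: a proof without counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor showed, using the quadratic residuosity assumption, that some class of efficiently generated distributions can be learned with an evaluator but not with a generator. His proof combines pseudo-random functions, commitments and a many-theorem non-interactive zero-knowledge system, modified so that its proofs can be approximately counted.

We give a short, self-contained proof under the same assumption. Each of our distributions is uniform over the $2^n$ paths of a binary tree of moduli, in which every modulus determines its two children and certifies them in exactly one way. Nothing has to be counted, and one sample yields an exact evaluator. The certificates rest on a single $2\times 2$ determinant.

## 1 Introduction

What should it mean to learn a distribution $D$ from samples? Kearns et al. [12] gave two answers. The learner may output a *generator*, a circuit that turns random bits into samples. Or it may output an *evaluator*, a circuit that maps a string to its probability. In both cases the hypothesis should be close to $D$, and $D$ itself is assumed to have a polynomial size generator. They showed that the first task can be easy while the second is hard.

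Naor [16] proved that the reverse also happens. His distributions are *irreproducible*: even after many samples, it is infeasible to find a point of the support with a new prefix. A sample consists of a message, the value on it of a committed pseudo-random function, and a non-interactive zero-knowledge proof that the value is correct.

The difficult part of his argument is to evaluate the probability of that proof. He starts from the system of Blum, De Santis, Micali and Persiano [3], extends it to many theorems as in [5], and estimates the number of choices open to the prover. One of these choices is a modulus. To control it, he uses the modulus to prove a statement about its own factors.

The separation is easy to derive from a signature scheme with *unique* signatures, a tool also used for hardness of learning to sample in [4, 11]. This moves the difficulty into the signature scheme. Moreover, the constructions in [10, 14, 15] rely on RSA or Diffie–Hellman type assumptions, which are not known to follow from quadratic residuosity. Under quadratic residuosity, the closest work we know is that of Lepinski, Micali and shelat [13], who construct zero-knowledge proofs with a uniqueness property.

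We prove Naor's theorem directly, invoking none of these results.

**Main Theorem.** *Under the quadratic residuosity assumption there is an irreproducible class of distributions with polynomial size generators that cannot be learned efficiently with a generator, yet can be learned with an evaluator exactly, in polynomial time, from one sample.*

The proof needs no separate pseudo-random function or commitment scheme, no many-theorem zero-knowledge, no test that a modulus is well formed, and no estimate of a number of proofs. No modulus is used to hide its own factors. We do not treat the independent result of [16] on the size of hypotheses.

Section 2 explains the idea. Section 3 derives the theorem from one tool, and Section 4 builds that tool from elementary number theory.

## 2 Intuition

In a tree-based signature scheme [8], each node has a key that authenticates the keys of its children. A random authenticated path is easy to verify and hard to forge. As Naor points out, this does not give an evaluator. A parent could have authenticated many other children, so the verifier accepts far more paths than ever occur.

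We leave the parent no choice. A node has a secret *seed*, which serves as the coins for generating a modulus $N$. Read modulo $N$, a public random string is a list of squares and non-squares, that is, a list of *hidden bits* [3, 5]. These bits are determined by $N$, but reading them requires its factors. **We take the hidden bits of the parent as the seeds of its children.** The tree then grows from its root as in Goldreich, Goldwasser and Micali [6]. Every modulus in it is well formed, because it was generated from a seed.

A node must still convince the evaluator that the two moduli it announces are those generated from its hidden bits. We check this computation one NAND gate at a time, using the fact that over $\mathbb F_2$

$$\det\begin{pmatrix}a&c\\1&b\end{pmatrix}=1\quad\Longleftrightarrow\quad c=\mathrm{NAND}(a,b).$$

This gives each gate a public map that is a bijection exactly when the gate is computed correctly. The node inverts the map at some public random points. Preimages of all these points exist only if the gate is correct, and then they are unique.

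Several ingredients are borrowed. Hiding bits by residuosity is due to Goldwasser and Micali [7], and moduli that vouch for further moduli appear in [3]. Certifying a bijection by inverting it at random points is due to Bellare and Yung [2]. Letting the public string dictate the prover's choices follows [13]. Checking NAND gates on homomorphic commitments is familiar from [9], among others. Guessing where a forged path first leaves the known ones is the prefix technique of Hohenberger and Waters [10].

## 3 Tools, Definitions and Constructions

### 3.1 Definitions

Adversaries are randomized circuits of size polynomial in $n$, and *negligible* means $n^{-\omega(1)}$. Our samples have length polynomial in $n$. Padding with zeros gives a class for every large sample length.

A class is *efficiently learnable* with a generator (or an evaluator) if some algorithm does the following for every $D$ in the class [12]. Given samples from $D$, it runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. With probability at least $1-\delta$ it outputs a generator (or an evaluator) of a distribution $D'$ with $KL(D\|D')\le\epsilon$. Our results also hold for total variation distance.

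**Definition 3.1** (after [16]). *A class $\mathcal D_n$ of distributions indexed by keys is* irreproducible *if:*

1. *A random key can be sampled efficiently, up to negligible statistical error, and a polynomial size generator can be computed efficiently from the key.*
2. *Two independent samples have the same $n$-bit prefix with negligible probability.*
3. *For a random key, an adversary given polynomially many samples has negligible probability of finding a point of the support whose $n$-bit prefix differs from those of all the samples.*

**Theorem 3.1** *An irreproducible class is not efficiently learnable with a generator.*

**Proof.** Run a polynomial time learner on a random member $D$, and let $D'$ be the distribution of the generator it outputs. Let $T$ be the set of points in the support of $D$ whose prefixes the learner did not see. By (2), $1-D(T)$ has negligible expectation. So does $D'(T)$, by (3) applied to the adversary that runs the learner and then draws once from $D'$.

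By Markov's inequality both quantities are negligible, except with negligible probability. In that case the total variation distance is $1-o(1)$. Coarsening both distributions to $T$ and its complement also gives

$$KL(D\|D')\ \ge\ D(T)\log_2\frac1{D'(T)}-1=\omega(\log n).$$

Hence the learner fails on some member of the class even for $\epsilon=\delta=1/2$. □

### 3.2 Tools

Our only tool describes what happens at one node of the tree.

**Definition 3.2** *A* certified splitting scheme *consists of deterministic polynomial time algorithms that do the following.*

- *From a* seed *$r\in\{0,1\}^n$, compute its* name *$N(r)\in\{0,1\}^n$.*
- *From $r$ and a string $U$, compute two seeds $r_0,r_1$, called the* children *of $r$, and a* certificate *$\pi(U,r)$ that contains $N(r_0)$ and $N(r_1)$ in designated positions. The lengths of $U$ and $\pi$ depend only on $n$ and are polynomially bounded.*
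- *Accept or reject a string $\pi$ for a pair $(N,U)$. The string $\pi(U,r)$ is always accepted for $(N(r),U)$.*

*We require three properties.*

1. `Uniqueness`. *Call $U$* good *if, for every $r$, the only string accepted for $(N(r),U)$ is $\pi(U,r)$. All but a negligible fraction of the strings $U$ are good.*

2. `Simulation`. *There is a probabilistic polynomial time algorithm $S$, which outputs pairs $(U,\pi)$, such that for independent uniform $r,U,s_0,s_1$ the tuples*
$$\big(N(r),\ U,\ \pi(U,r),\ r_0,\ r_1\big)\quad\text{and}\quad\big(N(r),\ S(N(r),N(s_0),N(s_1)),\ s_0,\ s_1\big)$$
*are computationally indistinguishable.*

3. `Hardness`. *For uniform $r$ and $U$, an adversary given $(N(r),U)$ has negligible probability of finding a string accepted for this pair.*

### 3.3 The construction

A key consists of a seed $r_\lambda$, where $\lambda$ is the empty string, and strings $U_0,\dots,U_n$, one for each level of a binary tree of depth $n$. For a node $v\in\{0,1\}^i$ put

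$$N_v=N(r_v),\qquad \pi_v=\pi(U_i,r_v).$$

If $i<n$, let $r_{v0},r_{v1}$ be the children of $r_v$ under $U_i$. Write $m[i]$ for the prefix of length $i$ of a string $m$. The distribution defined by the key picks $m\in\{0,1\}^n$ uniformly and outputs

$$x_m=\big(m,\ N_\lambda,\ U_0,\dots,U_n,\ \pi_{m[0]},\pi_{m[1]},\dots,\pi_{m[n]}\big).$$

The class $\mathcal D_n$ consists of the distributions of those keys in which every $U_i$ is good.

**Theorem 3.2** *Given a certified splitting scheme, $\mathcal D_n$ can be learned exactly with an evaluator from one sample. It is irreproducible, and therefore not efficiently learnable with a generator.*

**Proof.** *Evaluation.* One sample reveals $N_\lambda,U_0,\dots,U_n$. Given a string with prefix $m$, the evaluator checks that it contains these same values. It then follows the path $m$ from the root. At level $i$ it verifies the certificate against the current name and $U_i$, and reads the next name from that certificate. It outputs $0$ as soon as a check fails, and $2^{-n}$ if none does.

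By uniqueness and induction on $i$, the checks through level $i$ succeed exactly when the certificates are $\pi_{m[0]},\dots,\pi_{m[i]}$. So the evaluator outputs $2^{-n}$ on the strings $x_m$ and $0$ on all others.

*Irreproducibility.* A uniform key has all its $U_i$ good except with negligible probability, and $x_m$ is computed by walking down one path. Prefixes are uniform. This gives conditions (1) and (2) of Definition 3.1, and it suffices to prove (3) for a uniform key.

Suppose that an adversary $F$, given $x_{m_1},\dots,x_{m_q}$ with $q\ge1$, outputs $x_m$ for a new $m$ with probability $\gamma$. By averaging, fix $m_1,\dots,m_q$ so that this probability is at least $\gamma$. When $F$ succeeds, consider the shortest prefix of $m$ that is not a prefix of any $m_j$. It is the sibling of a non-root node on one of the $q$ paths, so it has at most $qn$ possible values.

We can therefore fix a node $v$, of depth $d$ say, that lies on none of the $q$ paths and for which the following event has probability at least $\gamma/(qn)$:

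$$E:\quad\text{the level-}d\text{ certificate in the output of }F\text{ is accepted for }(N_v,U_d).$$

For $0\le i\le d$ define an experiment $H_i$. It builds the tree as above, except at the nodes $u=v[j]$ with $j<i$. At each of these it chooses $r_{u0},r_{u1}$ afresh, uniformly at random, and sets

$$(U_j,\pi_u)=S(N_u,N_{u0},N_{u1}).$$

The other nodes of level $j$ use this $U_j$ in the ordinary way. The experiment then runs $F$ on $x_{m_1},\dots,x_{m_q}$ and tests $E$. Only polynomially many nodes need to be computed, and $H_0$ is the original experiment.

Let $i<d$ and $u=v[i]$. In both $H_i$ and $H_{i+1}$ the seed $r_u$ is uniform, and the levels above $u$ use it only through $N_u$. Given a tuple $(N_u,U_i,\pi_u,r_{u0},r_{u1})$, we can complete the experiment as follows:

- choose uniform seeds for $v[0],\dots,v[i-1]$ and for the siblings of $v[1],\dots,v[i]$;
- run $S$ at $v[0],\dots,v[i-1]$, and choose $U_{i+1},\dots,U_n$ uniformly;
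- compute every other required node in the ordinary way, starting from those siblings or from $u0$ and $u1$.

The first distribution in the simulation property yields $H_i$, and the second yields $H_{i+1}$. Applying that property to the $i$ with the largest gap, we see that $\Pr[E]$ changes negligibly from $H_0$ to $H_d$.

In $H_d$ the seed $r_v$ and the string $U_d$ are uniform and independent. No sampled path passes through $v$, so the same steps complete this experiment from $(N_v,U_d)$ alone. By hardness, $E$ has negligible probability in $H_d$. Hence $\gamma/(qn)$ is negligible, and so is $\gamma$. The last assertion follows from Theorem 3.1. □

## 4 A certified splitting scheme

A *Blum integer* is a product $N$ of two distinct primes congruent to $3$ modulo $4$. Let $J\subset\{1,\dots,N-1\}$ be the group of residues with Jacobi symbol $1$, and let $R=\{\alpha\in J:\alpha<N/2\}$. Membership in these sets can be tested without factoring $N$. We ignore the exponentially small error in sampling from them by rejection.

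We use two standard facts. Both follow from the Chinese remainder theorem, since $-1$ is a non-square modulo each prime.

- The squares have index $2$ in $J$, and $-1$ is a non-square in $J$. Thus the *hidden bit* $\chi:J\to\mathbb F_2$, equal to $0$ on squares and $1$ elsewhere, is a homomorphism with $\chi(-1)=1$.
- Every square in $J$ has exactly one square root in $R$.

Given the factors of $N$, both $\chi$ and this root can be computed in deterministic polynomial time.

**Names.** We use a seed $r$ as the coins for choosing a Blum integer $N(r)<2^n$. Concretely, cut $r$ into numbers of $\lfloor n^{1/4}\rfloor$ bits and set the top bit and the two lowest bits of each to $1$. Multiply the first two distinct primes among them, testing primality deterministically [1]. In the negligibly likely event that there are no two such primes, take $3\cdot7$.

The **quadratic residuosity assumption** for Blum integers says that, given $N(r)$ and $y$ for uniform $r$ and uniform $y\in J$, no adversary guesses $\chi(y)$ with non-negligible advantage. Equivalently, random squares and random non-squares in $J$ are indistinguishable.

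**Testing a gate.** For $A,B,C\in J$ define $\Phi_{A,B,C}:\{0,1\}^2\times R^2\to J^2$ by

$$\Phi_{A,B,C}(e,f,\alpha,\beta)=\big(A^eC^f\alpha^2,\ (-1)^eB^f\beta^2\big).$$

**Lemma 4.1** *Let $a,b,c$ be the hidden bits of $A,B,C$. If $c=\mathrm{NAND}(a,b)$, then $\Phi_{A,B,C}$ is a bijection, which can be inverted efficiently given the factors of $N$. Otherwise the hidden bits of all its values lie in one proper subspace of $\mathbb F_2^2$.*

**Proof.** The hidden bits of $\Phi_{A,B,C}(e,f,\alpha,\beta)$ are $e(a,1)+f(c,b)$. The vectors $(a,1)$ and $(c,b)$ are independent exactly when $ab+c=1$, that is, when $c=\mathrm{NAND}(a,b)$. This proves the second claim. If they are independent, then for every $(X,Y)\in J^2$ exactly one pair $(e,f)$ makes both $X/(A^eC^f)$ and $Y/((-1)^eB^f)$ squares. Each of these has one root in $R$. □

**Reading the public string.** Fix a polynomial time constructible circuit $K$ of $g$ two-input NAND gates that computes $(s_0,s_1)\mapsto(N(s_0),N(s_1))$. Its wires are the $2n$ *input* wires and the outputs of the gates. Of the latter, $2n$ are *output* wires and the rest are *internal*.

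Given $N$, the string $U$ will supply a list of $L=\mathrm{poly}(n)$ elements of $J$:

- an element $Z_w$ for each input or internal wire $w$;
- $2n$ *test pairs* in $J^2$ for each gate.

For output wires we set $Z_w=1$.

The string $U$ has $14n^2L$ bits. To obtain the list, cut $U$ into blocks of the bit length of $N$ and keep the first $L$ blocks that lie in $J$. If there are too few, call $U$ *short for $N$* and fill the list with ones.

Since $|J|\ge\frac12\cdot\frac23\cdot\frac67N$, a random block lies in $J$ with probability at least $1/7$. There are at least $14nL$ blocks, so a uniform $U$ is short with probability at most $L(6/7)^{14n}\le L4^{-n}$. Conditioned on $U$ not being short, the list is uniform in $J^L$.

We can also *plant* a given list: draw a uniform string and overwrite its blocks that lie in $J$ with the elements of the list, in order, until one or the other runs out. Planting a uniform list gives a uniform string. Unless that string is short, reading it returns the planted list.

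**Children and certificates.** Let $N=N(r)$. The children $(r_0,r_1)$ are the $2n$ hidden bits $\chi(Z_w)$ of the input wires.

A certificate consists of a bit $\mu_w$ for each non-input wire and an element of $\{0,1\}^2\times R^2$ for each test pair, all written in fields of fixed width. To check it, put $\mu_w=0$ on input wires and label every wire by

$$W_w=(-1)^{\mu_w}Z_w .$$

Accept if, at every gate with input labels $A,B$ and output label $C$, the map $\Phi_{A,B,C}$ sends each supplied quadruple to its test pair.

To compute $\pi(U,r)$, use the factors of $N$ to find $r_0,r_1$, and let $t_w$ be the value of wire $w$ in $K(r_0,r_1)$. Set $\mu_w=\chi(Z_w)+t_w$, so that $\chi(W_w)=t_w$. Then invert the maps $\Phi$ by Lemma 4.1. This certificate is always accepted. On output wires $\mu_w=t_w$, so it contains $N(r_0)$ and $N(r_1)$.

**Theorem 4.2** *Under the quadratic residuosity assumption, this is a certified splitting scheme.*

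**Proof.** *Uniqueness.* Suppose that for every seed $r$ and every gate, the hidden bits of the gate's $2n$ test pairs modulo $N(r)$ span $\mathbb F_2^2$. The space $\mathbb F_2^2$ has three one-dimensional subspaces, so a uniform $U$ violates this with probability at most $2^n(L+3g)4^{-n}$, which is negligible.

For such a $U$, consider any accepted certificate. By Lemma 4.1 the bits $\chi(W_w)$ satisfy every gate. On the input wires they equal $(r_0,r_1)$, so $\chi(W_w)=t_w$ on all wires. This determines every $\mu_w$. The quadruples are then determined as well, since the maps $\Phi$ are bijections.

*Simulation.* Given $N=N(r)$ and $y\in J$, choose uniform seeds $s_0,s_1$, and let $t_w$ now denote the wire values of $K(s_0,s_1)$. Proceed as follows, without the factors of $N$.

1. For each input or internal wire, set $W_w=y^{t_w}\rho_w^2$ with $\rho_w$ uniform in $R$. For each output wire, set $W_w=(-1)^{t_w}$.
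2. Let $\mu_w$ be $0$ on input wires, a uniform bit on internal wires, and $t_w$ on output wires. Set $Z_w=(-1)^{\mu_w}W_w$.
3. For each gate, choose $2n$ uniform quadruples and take their images under the gate's map $\Phi$ as its test pairs.
4. Plant the resulting list in a string $U$. Let $\pi$ consist of the bits $\mu_w$ of the non-input wires and the quadruples. Output $(N,U,\pi,s_0,s_1)$.

Suppose $y$ is a non-square. Then $\chi(W_w)=t_w$ on every wire. The hidden bits of the $Z_w$ in the list are $t_w$ on input wires and $t_w+\mu_w$ on internal wires, so they are uniform and independent. The factors $\rho_w^2$ then make these $Z_w$ uniform and independent in $J$. Given all the choices in steps 1 and 2, the test pairs are uniform and independent by Lemma 4.1.

Hence $U$ is uniform and independent of $r$. Unless $U$ is short, $(s_0,s_1)$ are the children of $r$ and $\pi=\pi(U,r)$. The output is therefore within negligible statistical distance of the first distribution in the simulation property.

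Suppose instead that $y$ is a square. Then deleting the factors $y^{t_w}$ in step 1 does not change the output distribution. Once they are deleted, computing $(U,\pi)$ requires only $N$ and the values of the output wires, namely $N(s_0)$ and $N(s_1)$. Take this computation as $S$. The output is then the second distribution in the simulation property.

Telling the two distributions apart thus tells squares from non-squares.

*Hardness.* Suppose an adversary finds an accepted certificate with probability $\gamma$. Given $N$ and a uniform $y\in J$, form a uniform list as follows. The second element of the first test pair is $y$. Every other element is $(-1)^b\rho^2$ for a fresh uniform bit $b$ and uniform $\rho\in R$, so its hidden bit is known. Plant the list in a string $U$ and run the adversary on $(N,U)$.

If $U$ is not short and the certificate is accepted, it supplies $e,f,\beta$ with $y=(-1)^eB^f\beta^2$. Here $B$ is a wire label $(-1)^{\mu_w}Z_w$, whose hidden bit we know. We then output $e+f\chi(B)$, which equals $\chi(y)$. In all other cases we output a random bit. The guess is correct with probability at least $\frac12+\frac12(\gamma-L4^{-n})$, so $\gamma$ is negligible. □

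Theorems 3.2 and 4.2 together prove the Main Theorem.

## 5 Open questions and further work

Section 3 uses no number theory, whereas Lemma 4.1 depends on the hidden bit being a homomorphism. We do not know how to obtain a certified splitting scheme from the hardness of factoring alone, or from general trapdoor permutations. Nor do we know whether one-way functions suffice for the separation.

## References

[1] M. Agrawal, N. Kayal and N. Saxena, *PRIMES is in P*, Annals of Mathematics 160, 2004.

[2] M. Bellare and M. Yung, *Certifying permutations: noninteractive zero-knowledge based on any trapdoor permutation*, J. Cryptology 9, 1996.

[3] M. Blum, A. De Santis, S. Micali and G. Persiano, *Noninteractive zero-knowledge*, SIAM J. Computing 20, 1991.

[4] A. De, I. Diakonikolas and R. Servedio, *Learning from satisfying assignments*, SODA 2015.

[5] U. Feige, D. Lapidot and A. Shamir, *Multiple non-interactive zero knowledge proofs based on a single random string*, FOCS 1990.

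[6] O. Goldreich, S. Goldwasser and S. Micali, *How to construct random functions*, J. ACM 33, 1986.

[7] S. Goldwasser and S. Micali, *Probabilistic encryption*, J. Computer and System Sciences 28, 1984.

[8] S. Goldwasser, S. Micali and R. Rivest, *A digital signature scheme secure against adaptive chosen-message attacks*, SIAM J. Computing 17, 1988.

[9] J. Groth, R. Ostrovsky and A. Sahai, *Perfect non-interactive zero knowledge for NP*, EUROCRYPT 2006.

[10] S. Hohenberger and B. Waters, *Short and stateless signatures from the RSA assumption*, CRYPTO 2009.

[11] A. Kalavasis, S. Li and M. Zampetakis, *PAC learning to sample: on computational aspects of language generation*, arXiv:2611.33464, 2026.

[12] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie, *On the learnability of discrete distributions*, STOC 1994.

[13] M. Lepinski, S. Micali and a. shelat, *Fair-zero knowledge*, TCC 2005.

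[14] A. Lysyanskaya, *Unique signatures and verifiable random functions from the DH-DDH separation*, CRYPTO 2002.

[15] S. Micali, M. Rabin and S. Vadhan, *Verifiable random functions*, FOCS 1999.

[16] M. Naor, *Evaluation may be easier than generation*, STOC 1996.
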